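# Exact Max-Min Multi-Objective Reinforcement Learning: From Many States to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2024) showed that max-min multi-objective reinforcement learning is equivalent to minimizing a convex function of the reward weights. The minimizer gives the max-min value but does not determine a max-min policy, and their entropy-regularized version determines a biased policy. We strengthen this equivalence to an exact, finite reduction. For a known model whose initial distribution has least entry $\mu_{\min}>0$, we obtain an optimal weight and an exact max-min policy by solving $O\big(|S||A|\log\frac{|S||A|}{(1-\gamma)\mu_{\min}}\big)$ max-min problems with a single state. This count is independent of the rewards, the transition probabilities and the number of objectives, and it holds for every concave welfare function. We prove a lower bound of $\Omega(|S||A|\log|S|)$ for deterministic black-box reductions of this kind. We also determine the exact exponent in the worst-case number of linear pieces of the weight objective.

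## 1. Introduction and Motivation

A sequential decision maker often has to serve several goals at once. A traffic light, for instance, should keep the wait short on every road, and a small average wait does not ensure this. Multi-Objective Reinforcement Learning (MORL) models such tasks with a vector reward, and the max-min criterion judges a policy by the goal it serves worst.

Formally, a multi-objective Markov decision process (MOMDP) consists of finite sets $S$ and $A$, a transition kernel $P$, an initial distribution $\mu_0$, a discount factor $\gamma\in[0,1)$ and a reward $r:S\times A\to\mathbb R^K$ with $K\ge2$. A policy $\pi$ has return $J(\pi)=\mathbb E_\pi[\sum_t\gamma^tr(s_t,a_t)]\in\mathbb R^K$. Throughout,
$$p=|S|,\qquad q=|A|\ge2,\qquad m=pq,\qquad n=m-p .$$

The main theorem of Park et al. (2024) states that $\max_\pi\min_kJ_k(\pi)$ is the minimum of a convex function $\mathcal L$ on the weight simplex $\Delta^K$. Here $\mathcal L(w)$ is the optimal value for the scalar reward $r_w=\sum_kw_kr^{(k)}$. The theorem leaves two difficulties. First, a policy that is greedy for the optimal weight can be far from max-min optimal. Entropy regularization removes this ambiguity, but its softmax policy plays every action, including dominated ones. Second, $\mathcal L$ is given only implicitly, with up to $q^p$ linear pieces by their bound, and the theorem provides no finite procedure for minimizing it.

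This paper contributes the following.

1) We reduce max-min MORL, with no regularization and no error, to $O(m\log\frac m{(1-\gamma)\mu_{\min}})$ one-state problems with $n+1$ actions each. The last of them yields both the optimal weight and the policy. The reduction extends to every concave welfare function and, with an instance-dependent count, to every $\mu_0$ (Theorem 4.1).

2) We show that this count is optimal up to a constant among deterministic black-box reductions with one-state problems of this size, when $\mu_0$ is uniform and $q$ and $1/(1-\gamma)$ are polynomial in $p$ (Theorem 4.2).

3) We replace the bound $q^p$ on the number of pieces of $\mathcal L$ by the tight order $\Theta(q)^{\min\{p,\lfloor(p+K-1)/2\rfloor\}}$ (Theorem 3.1).

All results concern a known model. We make no claim about learning from samples.

## 2. Policies as Points of a Polytope

For $d\in\mathbb R^{S\times A}$, put
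$$x_d(s)=\sum_ad(s,a),\qquad (Fd)(s)=x_d(s)-\gamma\sum_{s',a'}P(s|s',a')d(s',a'),\qquad b=(1-\gamma)\mu_0 .$$
The normalized visitation frequencies of all policies form the polytope
$$D=\{d\ge0:Fd=b\}.$$
The entries of each $d\in D$ sum to one. The point $d$ is realized by the stationary policy $\pi^d(a|s)=d(s,a)/x_d(s)$, defined arbitrarily where $x_d(s)=0$ (Puterman, 2005). Its return is
$$J(d)=\frac1{1-\gamma}\sum_{s,a}d(s,a)r(s,a).$$

For $\nu\in(0,1]$, let
$$D_\nu=\{d\in D:\ x_d(s)=0\text{ or }x_d(s)\ge\nu\text{ for every }s\}.$$
Since $x_d\ge b$ on $D$, we have $D_\nu=D$ for $\nu=(1-\gamma)\mu_{\min}$ whenever $\mu_{\min}:=\min_s\mu_0(s)>0$. We write $z$ for the number of states with $\mu_0(s)=0$.

## 3. Max-Min MORL with Weight Optimization

### 3.1 The Two Formulations

We keep the labels of Park et al. (2024):
$$\textbf{P0}:\ \max_{d\in D}\min_kJ_k(d),\qquad\qquad \textbf{P2}:\ \min_{w\in\Delta^K}\mathcal L(w),\quad \mathcal L(w)=\max_{d\in D}\langle w,J(d)\rangle .$$
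Equivalently, $\mathcal L(w)=\langle\mu_0,v_w^*\rangle$, where $v^*_w$ is the optimal value function for $r_w$.

### 3.2 The Number of Linear Pieces

A *piece* of $\mathcal L$ is a vector $y\in\mathbb R^K$ such that $\mathcal L(w)=\langle w,y\rangle$ on a nonempty relatively open subset of $\Delta^K$.

**Theorem 3.1.** *Let $\chi=\min\{p,\lfloor(p+K-1)/2\rfloor\}$. In every MOMDP, $\mathcal L$ has at most $4(44q)^\chi$ pieces. For all $p,q,K$, every $\gamma\in(0,1)$ and every $\mu_0$ of full support, some MOMDP has at least $q^\chi$ pieces.*

*Proof sketch.* Pieces correspond to faces of a polytope of dimension $p+K-1$, to which the upper bound theorem applies. For the lower bound, two extra states suffice to fold the weight interval onto itself $2q-1$ times. Appendix A gives the full proof.

Thus two objectives already allow $q^{\lceil p/2\rceil}$ pieces, and an efficient exact method cannot enumerate them.

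## 4. One-State Reduction for Max-Min Policy

### 4.1 One-State Formulation

Let $f:\mathbb R^K\to\mathbb R$ be concave. The case of main interest is $f(y)=\min_ky_k$. A *menu* is a finite list of points $u_j\in D$, and it defines the problem
$$\textbf{P3}:\ \max_{\lambda}\ f\Big(\sum_j\lambda_jJ(u_j)\Big)$$
over probability vectors $\lambda$. This is MORL in a MOMDP with one state, in which action $j$ has reward $(1-\gamma)J(u_j)$.

A *solution* of **P3** is a mixture $\hat d=\sum_j\lambda_ju_j$ together with a weight $w\in\mathbb R^K$ such that
$$f(y)\le f(J(\hat d))+\langle w,y-J(\hat d)\rangle\quad\text{for all }y\in\mathbb R^K, \tag{1}$$
$$\langle w,J(\hat d)\rangle=\max_j\langle w,J(u_j)\rangle. \tag{2}$$
These are the optimality conditions of **P3**, so a solution exists (Rockafellar, 1970, Theorem 27.4). For $f=\min$, condition (1) says that $w\in\Delta^K$ and $\langle w,J(\hat d)\rangle=\min_kJ_k(\hat d)$. A solution is then a saddle point of the matrix game $[J_k(u_j)]_{k,j}$.

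A *black-box reduction* is an algorithm that knows $(S,A,P,\mu_0,\gamma)$ and adaptively submits menus of at most $n+1$ points. For each menu it receives a solution $(\hat d,w)$, the value $f(J(\hat d))$ and the scalarized reward $r_w$. It has no other access to $r$ or $f$.

**Theorem 4.1.** *Algorithm 1 is a deterministic black-box reduction with the following properties, for every MOMDP and every concave $f$.*

*(i) Let $\mu_{\min}>0$ and $\nu=(1-\gamma)\mu_{\min}$. The algorithm stops after*
$$O\Big(m\log\frac m{(1-\gamma)\mu_{\min}}\Big)$$
*one-state problems. The last solution $(\hat d,w)$ satisfies*
$$f(J(\hat d))=\max_\pi f(J(\pi)),\qquad \langle w,J(\hat d)\rangle=\mathcal L(w).$$
*For $f=\min$, the policy $\pi^{\hat d}$ is exactly max-min optimal and $w$ solves **P2**.*

*(ii) For arbitrary $\mu_0$ and $\nu\in(0,1]$, the algorithm solves $O\big((z+1)m\log\frac m{(1-\gamma)\nu}\big)$ one-state problems. It returns $\hat d\in D$ with $f(J(\hat d))\ge f(J(d))$ for all $d\in D_\nu$.*

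*Proof.* Section 5.3. ∎

Part (ii) gives an exact optimum as soon as $\nu\le\nu^*$, where $\nu^*$ is the least positive state visitation of some optimal policy. If $\nu^*$ is unknown, one can run the algorithm with $\nu=((1-\gamma)/m)^{2^i}$ for $i=0,1,\dots$ and keep the best result. The costs grow geometrically, so this result is optimal after $O((z+1)m\log\frac m{(1-\gamma)\nu^*})$ problems. Unlike the count in (i), this one can depend on the rewards, and it comes with no stopping test.

### 4.2 Optimality of the Reduction

**Theorem 4.2.** *There is an absolute constant $p_0$ such that the following holds for all $p\ge p_0$, $q\ge2$ and $\gamma\in[0,1)$. Any deterministic black-box reduction that always returns a max-min policy solves more than $\frac15n\ln p$ one-state problems on some MOMDP with uniform $\mu_0$ and $K=O(n\log p)$, for some valid sequence of answers.*

*Proof sketch.* A menu spans at most a $p^{-n/2}2^{O(n)}$ fraction of the volume of $D$. While the set of optimal policies is much larger than this, an adversary can add an objective that excludes the whole menu and keeps one eighth of that set. Appendix B gives the full proof.

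For uniform $\mu_0$, with $q$ and $1/(1-\gamma)$ polynomial in $p$, the two theorems show that $\Theta(|S||A|\log|S|)$ one-state problems are necessary and sufficient.

## 5. The Proposed Algorithm

If the relevant states are visited often enough at a point $c$, then $D$ looks like an orthant near $c$. A small simplex therefore covers a neighborhood of $c$ in $D$, even when $c$ is on the boundary. Solving **P3** on this simplex either finds the optimum or separates it from $c$ by a margin that does not depend on the rewards.

Fix $\nu\in(0,1]$ and set
$$\theta=\frac{(1-\gamma)\nu}{10m^3},\qquad \delta=\frac{\theta^{z+2}}m .$$

### 5.1 Construction of a Local Menu

Call the following affine functions of $d$ *tests*:

- $d(s,a)$ for all $(s,a)$, and $\pm(Fd-b)(s)$ for all $s$;
- $x_d(s)-\nu$ whenever $\mu_0(s)>0$;
- $x_d(s')-\nu d(s,a)$ whenever $\gamma P(s'|s,a)>0$.

Their linear coefficients lie in $[-1,1]$, and they are nonnegative on $D_\nu$. For the last kind, $d(s,a)>0$ forces $x_d(s')>0$ and hence $x_d(s')\ge\nu\ge\nu d(s,a)$. A point $c\in\mathbb R^m$ is *admissible* if every test is at least $-\delta$ at $c$.

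Let $c$ be admissible. Every state with $\mu_0(s)>0$ has $x_c(s)\ge\nu-\delta\ge\theta$. Hence one of the $z+1$ intervals $[\theta^{i+1},\theta^i)$, $1\le i\le z+1$, contains no value $x_c(s)$. Take the first such $i$ and put
$$\sigma=\theta^i,\qquad U=\{s:x_c(s)\ge\sigma\},\qquad \eta=\frac{(1-\gamma)\sigma}{5m^2}.$$
Then $U$ contains the support of $\mu_0$, and
$$x_c(s)<\theta\sigma\ \text{ for }s\notin U,\qquad m\delta\le\theta\sigma\le\frac{\theta\sigma}\nu=\frac\eta{2m}. \tag{3}$$

Let $E$ be the set of pairs $(s,a)$ with $s\in U$ and $\gamma P(s'|s,a)=0$ for all $s'\notin U$. When $z=0$, simply $U=S$ and $E=S\times A$. We claim that
$$|c(s,a)|\le\eta/m\quad\text{for }(s,a)\notin E. \tag{4}$$
Admissibility gives $c(s,a)\ge-\delta$. If $s\notin U$, then $c(s,a)\le x_c(s)+q\delta\le2\theta\sigma$. Otherwise $\gamma P(s'|s,a)>0$ for some $s'\notin U$, and $\nu c(s,a)\le x_c(s')+\delta\le2\theta\sigma$. In both cases (4) follows from (3).

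For $s\in U$, choose $a_s$ maximizing $c(s,a)$. Then $c(s,a_s)\ge\sigma/m>\eta/m$, so $(s,a_s)\in E$. Put
$$B=\{(s,a_s):s\in U\},\qquad N=E\setminus B,$$
so that $|N|\le n\le m-1$.

The submatrix of $F$ with rows $U$ and columns $B$ is $I-\gamma Q^\top$ for a substochastic matrix $Q$. Its inverse has $\ell_1$ operator norm at most $1/(1-\gamma)$. The equations $(Fd)(s)=b(s)$ for $s\notin U$ hold automatically when $d$ is supported on $E$. So for each $y\in\mathbb R^N$ there is a unique vector $\Phi(y)$, supported on $E$ and equal to $y$ on $N$, with $F\Phi(y)=b$. The map $\Phi$ is affine.

Let $\ell_j=\max\{0,c_j-\eta\}$ for $j\in N$, and let $e_j$ denote the unit vectors. The *local menu at $c$* is
$$u_0=\Phi(\ell),\qquad u_j=\Phi(\ell+m\eta\,e_j)\quad(j\in N). \tag{5}$$

**Lemma 5.1.** *Every point of the local menu belongs to $D$.*

*Proof.* Let $u$ be one of the points. Only the nonnegativity of $u_B$ needs proof. Since $c_j-\ell_j=\min\{c_j,\eta\}\in[-\delta,\eta]$, we have $\|(u-c)_N\|_1\le m\eta+(m-1)\eta$. With (4), the part of $u-c$ outside $B$ has $\ell_1$ norm at most $2m\eta$.

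Each column of $F$ has $\ell_1$ norm at most $2$, and $\|F(u-c)\|_1=\|b-Fc\|_1\le p\delta\le\eta$. Solving for the coordinates in $B$ gives
$$\|(u-c)_B\|_1\le\frac{\eta+4m\eta}{1-\gamma}\le\frac\sigma m .$$
Every entry of $c_B$ is at least $\sigma/m$, so $u_B\ge0$. ∎

### 5.2 Separation Based on the One-State Weight

Given a scalarized reward $r_w$, let $t$ be the largest value of $\langle r_w,\cdot\rangle$ on the menu (5). Put
$$g_j=\frac{\langle r_w,u_j-u_0\rangle}{m\eta},\qquad \beta=\max\big(\{0\}\cup\{g_j:j\in N\}\big),$$
so that $t=\langle r_w,u_0\rangle+m\eta\beta$. Define the affine functions
$$h_0(d)=\sum_{j\in N}(d_j-\ell_j)-m\eta,\qquad h_j(d)=\ell_j-d_j\quad(j\in N).$$
Let $N_+=\{j\in N:\ell_j>0\}$ and $Z=\beta+\sum_{j\in N_+}(\beta-g_j)$. Each term of $Z$ is nonnegative. Set
$$h=\begin{cases}\dfrac1Z\Big(\beta h_0+\sum_{j\in N_+}(\beta-g_j)h_j\Big),&Z>0,\\[2mm]-\eta,&Z=0,\end{cases}
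\qquad G(d)=h(d)+\frac1\nu\sum_{s\notin U}x_d(s). \tag{6}$$

**Lemma 5.2.** *The affine function $G$ has linear coefficients in $[-1/\nu,1/\nu]$, and $G(c)\le-\delta$. Moreover:*

*(a) every $d\in D$ supported on $E$ satisfies $\langle r_w,d\rangle-t\le Zh(d)$;*

*(b) every $d\in D_\nu$ with $\langle r_w,d\rangle>t$ satisfies $G(d)\ge0$.*

*Proof.* When $Z>0$, the function $h$ is a convex combination of $h_0$ and the $h_j$ with $j\in N_+$. Its coefficients therefore lie in $[-1,1]$. It involves only states in $U$, which gives the bound on the coefficients of $G$.

We have $h_0(c)\le(m-1)\eta-m\eta=-\eta$, and $h_j(c)=-\eta$ for $j\in N_+$. Thus $h(c)\le-\eta$. By (3),
$$G(c)\le-\eta+p\theta\sigma/\nu\le-\eta/2\le-\delta .$$

For (a), uniqueness gives $d=\Phi(d_N)$. Hence
$$\langle r_w,d\rangle-t=\sum_{j\in N}g_j(d_j-\ell_j)-m\eta\beta=\beta h_0(d)+\sum_{j\in N}(\beta-g_j)h_j(d).$$
For $j\notin N_+$ we have $h_j(d)=-d_j\le0$. Dropping these terms leaves $Zh(d)$, also when $Z=0$.

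For (b), we first note that $h\ge-1$ on $D$. This is clear for the $h_j$ and for the constant $-\eta$. If $Z>0$, then $N\neq\emptyset$, and the coordinates in $N$ of any $u_j$ with $j\in N$ sum to $\sum_i\ell_i+m\eta$. This sum is at most $1$ by Lemma 5.1, so $h_0\ge-1$ on $D$ as well.

Now let $d\in D_\nu$ with $\langle r_w,d\rangle>t$. If $x_d(s)>0$ for some $s\notin U$, then $x_d(s)\ge\nu$ and $G(d)\ge-1+1=0$. Otherwise the flow equations show that $d$ is supported on $E$. Part (a) then gives $Zh(d)>0$, so $G(d)=h(d)>0$. ∎

### 5.3 The Cutting-Plane Loop

We use the following theorem of Vaidya (1996); see also Anstreicher (1997). Let $C\subseteq[-2,2]^m$ be a convex set containing a Euclidean ball of radius $\varrho\le1$. Suppose that each query $c\notin C$ is answered by a vector $a\ne0$ with $\langle a,y-c\rangle\ge0$ for all $y\in C$. Then a deterministic method, given only $m$ and $\varrho$, queries a point of $C$ within $T=O(m\log(m/\varrho))$ steps. Each step costs $O(m^3)$ arithmetic operations.

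We take $\varrho=\delta\nu/(2m)$, so that $T=O\big((z+1)m\log\frac m{(1-\gamma)\nu}\big)$.

**Algorithm 1: Exact One-State Reduction** (input $\nu$)

1. Start Vaidya's method, and repeat Steps 2–5 for at most $T$ of its queries.
2. Let $c$ be the current query.
3. If $c$ is not admissible, let $G$ be a test with $G(c)<-\delta$.
4. If $c$ is admissible, solve **P3** on the menu (5), record the solution $(\hat d,w)$, and form $G$ by (6).
5. If $G$ is constant, leave the loop. Otherwise answer the query with $\nabla G$.
6. Return the recorded solution with the largest $f(J(\hat d))$, taking the latest one in case of ties. If none was recorded, return any point of $D$.

*Proof of Theorem 4.1.* We first show that
$$\text{no }d^\circ\in D\text{ satisfies }G(d^\circ)\ge0\text{ in every round of the run.} \tag{7}$$
Suppose that $d^\circ$ does, and let $C$ be the ball of radius $\varrho$ around it. In every round, $G(c)\le-\delta$ and $\|\nabla G\|_2\le\sqrt m/\nu$. For $y\in C$ we get
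$$G(y)\ge-\varrho\sqrt m/\nu>-\delta\ge G(c).$$
So $G$ is never constant, no query lies in $C$, and every answer is valid for $C$. This contradicts Vaidya's theorem and proves (7).

(ii) Suppose that some $d^\circ\in D_\nu$ has $f(J(d^\circ))>f(J(\hat d))$ for every recorded $\hat d$. In Step 3, $G(d^\circ)\ge0$ because $G$ is a test. In Step 4, conditions (1) and (2) give $\langle r_w,d^\circ\rangle>\langle r_w,\hat d\rangle=t$, so $G(d^\circ)\ge0$ by Lemma 5.2(b). This contradicts (7).

(i) Here $z=0$, $D_\nu=D$, $E=S\times A$ and $G=h$ in Step 4. Let $d^*$ maximize $f\circ J$ on $D$. In Step 4, conditions (1) and (2) give $\langle r_w,d^*\rangle\ge t$. If $Z>0$, Lemma 5.2(a) yields $G(d^*)\ge0$. The same inequality holds in Step 3. By (7), some round must therefore have $Z=0$. In that round $G$ is constant and the loop ends.

For the last solution $(\hat d,w)$, Lemma 5.2(a) with $Z=0$ gives $\langle w,J(d)\rangle\le\langle w,J(\hat d)\rangle$ for all $d\in D$. Thus $\mathcal L(w)=\langle w,J(\hat d)\rangle$, and $\hat d$ is optimal by (1). Finally, if $f=\min$, then every $w'\in\Delta^K$ satisfies
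$$\mathcal L(w')\ge\langle w',J(\hat d)\rangle\ge\min_kJ_k(\hat d)=\mathcal L(w).\qquad∎$$

### 5.4 Arithmetic Cost

We count real arithmetic operations, square roots and comparisons. Let $\Gamma(K,m)$ be the cost of solving a $K\times m$ matrix game.

**Corollary 5.3.** *If $\mu_{\min}>0$, a max-min policy and an optimal weight can be computed exactly in*
$$O\Big(m\log\frac m{(1-\gamma)\mu_{\min}}\cdot\big(m^3+m^2K+\Gamma(K,m)\big)\Big)$$
*operations. If $K\log K=o(\log^2m)$, the expected cost is $O\big(m^4\log\frac m{(1-\gamma)\mu_{\min}}\big)$.*

*Proof.* In each round, the tests, the menu, the cut and Vaidya's step cost $O(m^3)$. The payoffs and $r_w$ cost $O(m^2K)$.

A linear program with $K$ variables and $M$ constraints can be solved, with an optimal basis, in $O(K^2M)+2^{O(\sqrt{K\log K})}$ expected operations (Clarkson, 1995; Kalai, 1992; Matoušek et al., 1996). Apply this to the weight player's program. Its basis selects at most $K$ columns that form a game of the same value, and solving the other player's program in this subgame gives $\lambda$. Hence $\Gamma(K,m)=O(K^2m)+2^{O(\sqrt{K\log K})}$ in expectation. ∎

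## 6. Related Works

The closest work is Park et al. (2024). Theorem 4.1 strengthens their equivalence theorems, and Theorem 3.1 sharpens their piecewise-linearity theorem. Byeon et al. (2025) proved last-iterate convergence for a doubly regularized max-min game. For constrained MDPs, Gladin et al. (2022) obtained linear convergence by a cutting-plane method on the regularized dual. These guarantees are approximate and depend on the target accuracy.

Exact methods come from linear programming. For one objective and a fixed number of actions, Ye (2005) gave a bound of $O(p^4\log\frac p{1-\gamma})$ operations. His work, like ours, uses the lower bound on state visitations. With uniform $\mu_0$, Corollary 5.3 attains the same order for a slowly growing number of objectives. Parametric search (Norton et al., 1992) also handles additional objectives, but its exponent grows with $K$.

Recent preprints give strongly polynomial algorithms for general linear programs (OpenAI, 2026; arXiv:2612.15390). They apply to **P0** with no dependence on $\gamma$ or $\mu_0$, so polynomial solvability is not our contribution. For **P0**, the bound of the second preprint contains the term $(p+K)^{50}$. In Corollary 5.3 the size of the MDP enters with exponent four, and a general solver is needed only for games with $K$ rows.

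Optimizing over a menu is the idea behind column generation (Dantzig and Wolfe, 1960). Exact optimization over small regions appears in the boxstep method (Marsten et al., 1975) and in the ball-proximal method (Gruntkowska et al., 2025). The latter terminates in a number of steps quadratic in the inverse radius. The steps added here are the realization of such a region by $n+1$ policies, the cut (6), and the matching lower bound. The proof of that bound uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

Etessami et al. (2008) constructed two-objective MDPs with $p^{\Omega(\log p)}$ Pareto vertices. A recent preprint (arXiv:2612.34243) shows that a related quantity, the straight line complexity of MDPs, can be exponential. The folding in Appendix A adapts a construction for deep maxout and rectifier networks (Montúfar et al., 2014).

## 7. Conclusion

We turned the weight formulation of max-min MORL into an exact reduction to one-state problems, which returns the policy together with the weight. For uniform initial distributions, with polynomially bounded action sets and horizons, the deterministic black-box complexity of this reduction is $\Theta(|S||A|\log|S|)$. Our lower bound does not cover randomized reductions or larger menus, and our upper bound is instance-dependent when $\mu_0$ has zero entries.

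## A. Proof of the Bounds on the Number of Pieces

**Upper bound.** The function $\mathcal L$ is the maximum of $q^p$ linear functions, one for each deterministic policy. This settles the case $\chi=p$. Assume now that $\chi<p$, so that $K\le p$ and $\chi=\lfloor(p+K-1)/2\rfloor\ge p/2$.

Fix $R>\max_{w\in\Delta^K}\sum_sv_w^*(s)$. Let $\Pi$ be the set of $(w,v)\in\Delta^K\times\mathbb R^S$ with $\sum_sv(s)\le R$ and
$$v(s)\ge r_w(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\quad\text{for all }(s,a).$$
These inequalities imply $v\ge v_w^*$, and $(w,v_w^*)\in\Pi$ for every $w\in\Delta^K$. Thus $\Pi$ is a polytope of dimension $p+K-1\le2\chi+1$ with at most $m+K+1\le2m$ facets.

If $y$ is a piece, convexity gives $\langle w,y\rangle\le\mathcal L(w)\le\langle\mu_0,v\rangle$ on $\Pi$. So the equation $\langle w,y\rangle=\langle\mu_0,v\rangle$ defines a face of $\Pi$. This face projects onto $\{w\in\Delta^K:\mathcal L(w)=\langle w,y\rangle\}$, a set that spans $\mathbb R^K$ and hence determines $y$. Distinct pieces therefore give distinct faces.

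A $k$-dimensional polytope with $M$ facets has at most $2^{k+1}\binom M{\lfloor k/2\rfloor}$ faces (Matoušek, 2002, Theorem 5.5.2, in dual form). The number of pieces is thus at most
$$2^{2\chi+2}\Big(\frac{2em}\chi\Big)^\chi\le4(16eq)^\chi\le4(44q)^\chi .$$

**Lower bound.** Put $\xi_i=Kw_i$ for $i<K$. The cube $\xi\in(0,1)^{K-1}$ is a relatively open subset of $\Delta^K$. Since $\sum_kw_k=1$, every affine function of $\xi$ equals $r_w(s,a)$ for a suitable reward vector.

Let $k=2q-1$ and define, on $[0,1]$,
$$\varphi(x)=\frac1k\Big(x+2\sum_{i=1}^{q-1}\big(x-\tfrac{2i}k\big)_+\Big),\qquad \psi(x)=\frac2k\sum_{i=1}^{q-1}\big(x-\tfrac{2i-1}k\big)_+ .$$
Each is the maximum of $q$ affine functions with slopes in $[0,1]$. The function $\Lambda=k^2(\varphi-\psi)$ has $\Lambda(0)=0$ and alternating slopes $k,-k,k,\dots$. It maps each of the $k$ intervals $[i/k,(i+1)/k]$ affinely onto $[0,1]$.

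We build pairs of states $s_i,s_i'$ such that
$$v_w^*(s_i)-v_w^*(s_i')=\kappa_i\Lambda^i(\xi_1),\qquad\kappa_i>0,$$
where $\Lambda^i$ is the $i$-th iterate. Let $s_1$ and $s_1'$ be absorbing. Their scalarized rewards are $1-\gamma$ times the affine pieces of $\varphi(\xi_1)$ and $\psi(\xi_1)$ respectively. This gives $\kappa_1=k^{-2}$.

Given level $i$, assign to $s_{i+1}$ one action for each piece $\alpha x+\alpha'$ of $\varphi$. The action pays $\gamma\kappa_i\alpha'$ in every objective. It moves to $s_i$ with probability $\alpha$, and to $s_i'$ otherwise. Its optimal action value is
$$\gamma v_w^*(s_i')+\gamma\kappa_i\big(\alpha\Lambda^i(\xi_1)+\alpha'\big).$$
Define $s_{i+1}'$ in the same way from $\psi$. The required identity then holds with $\kappa_{i+1}=\gamma\kappa_i/k^2$.

Keep $j\ge0$ pairs and the single state $s_{j+1}$. The two optimal actions at level $i\le j$ identify which of the $k$ intervals contains $\Lambda^{i-1}(\xi_1)$. The optimal action at $s_{j+1}$ identifies the piece of $\varphi$ that is active at $\Lambda^j(\xi_1)$. Since $\Lambda$ maps each interval onto $[0,1]$, all $k^jq\ge q^{j+1}$ combinations occur. Each is uniquely optimal on an open interval of values of $\xi_1$.

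If $p\ge K-1$, take $j=\lfloor(p-K+1)/2\rfloor$ and add $K-2$ absorbing states with values $\varphi(\xi_2),\dots,\varphi(\xi_{K-1})$. If one state is left over, make it absorbing with a strictly best action. Then at least $q^{j+K-1}=q^\chi$ deterministic policies are each uniquely optimal on an open set of weights. If $p<K-1$, the same holds for $p$ absorbing states with values $\varphi(\xi_1),\dots,\varphi(\xi_p)$.

These policies give distinct pieces. Indeed, suppose that $\pi$ is uniquely optimal at $w$ and $J(\pi')=J(\pi)$. Since $\mu_0$ has full support, $\pi'$ is optimal for $r_w$ from every state, so $\pi'=\pi$. ∎

## B. Proof of Optimality of the Reduction

**Lemma B.1.** *Let $\Sigma\subset\mathbb R^n$ be a full-dimensional simplex with barycentric coordinates $\zeta_0,\dots,\zeta_n$. Let $C$ be a convex body with $\operatorname{vol}C>2\cdot8^n\operatorname{vol}\Sigma$. Then $\operatorname{vol}(C\cap\{\zeta_i\le0\})\ge\frac18\operatorname{vol}C$ for some $i$.*

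*Proof.* Suppose not, and let $X$ be uniform on $C$. Fix $i$, and put $Y=\zeta_i(X)$ and $\Psi(t)=\Pr(Y\le t)$. The function $\Psi$ is continuous, and it is log-concave by the Brunn–Minkowski inequality. Since $\Psi(0)<1/8$, there is $M>0$ with $\Psi(M)=1/2$. For $t\ge0$, log-concavity gives
$$\Psi(-t)\le\Psi(0)\big(\Psi(0)/\Psi(M)\big)^{t/M}\le\tfrac18\,4^{-t/M}.$$
Integrating over $t$ yields $\mathbb EY_-\le M/8$, whereas $\mathbb EY_+\ge M/2$. Hence $\mathbb E|Y|\le2\,\mathbb EY$.

Because $\sum_i\zeta_i=1$, it follows that $\mathbb E\sum_i|\zeta_i(X)|\le2$. By Markov's inequality, at least half of $C$ lies in the set $\{\sum_{i=1}^n|\zeta_i|\le4\}$. In the coordinates $(\zeta_1,\dots,\zeta_n)$, this set has volume $8^n/n!$ and $\Sigma$ has volume $1/n!$. So $\operatorname{vol}C\le2\cdot8^n\operatorname{vol}\Sigma$, a contradiction. ∎

*Proof of Theorem 4.2.* Let all states be absorbing and let $\mu_0$ be uniform, so that $d(s,a)=\pi(a|s)/p$. As coordinates on $D$, use the probabilities of the first $q-1$ actions in each state. Then $D\subset\mathbb R^n$ is a product of simplices, of volume $((q-1)!)^{-p}$. Every affine function on $D$ is the return of some scalar reward, because the entries of $d$ sum to one.

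*Volume of a menu.* Points of $D$ have squared norm at most $p$. By Hadamard's inequality, the convex hull of at most $n+1$ of them has volume at most
$$V=\frac{(p+1)^{(n+1)/2}}{n!}.$$
This hull lies in the interior of a full-dimensional simplex of volume at most $2V$. If the hull is full-dimensional, dilate it slightly. Otherwise it lies in a hyperplane, and a sufficiently flat simplex contains it.

From $n!\ge(n/e)^n$ and $(q-1)!\le(q-1)^{q-1}$ we get
$$\ln\frac{\operatorname{vol}D}V\ge n\ln\frac pe-\frac{n+1}2\ln(p+1)=\frac n2\ln p-O(n).$$
Let $T=\lfloor\frac15n\ln p\rfloor$. Since $\frac15\ln8<\frac12$, for all sufficiently large $p$ we have
$$8^{-T}\operatorname{vol}D>4\cdot8^nV. \tag{8}$$

*The adversary.* Consider a reduction that submits at most $T$ menus. By padding, we may assume that it submits exactly $T$. We treat its output as a menu number $T+1$ with a single point. We construct $K=T+2$ objectives $J_0,\dots,J_{T+1}$, beginning with $J_0=0$, and fix a reward for each when it is created. We maintain
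$$C_t=\{d\in D:J_i(d)\ge0\text{ for all }i\le t\},\qquad \operatorname{vol}C_t\ge8^{-t}\operatorname{vol}D .$$

In round $t\le T+1$, enclose the menu in the interior of a simplex $\Sigma$ of volume at most $2V$. By (8), Lemma B.1 applies to $C_{t-1}$ and supplies a barycentric coordinate $\zeta$. Put $J_t=-\varepsilon_t\zeta$ with $\varepsilon_t>0$. This preserves the volume bound and makes $J_t$ negative on the hull of the menu. Answer with a saddle point of the game with objectives $J_0,\dots,J_t$, giving weight zero to all later objectives. Its value $\tau_t$ is negative. We choose $\varepsilon_t$ so small that $|J_t|\le|\tau_i|$ on $D$ for all $i<t$.

Every answer remains a saddle point in the final MOMDP. Each objective added after round $t$ has weight zero in the $t$-th answer, and it is at least $\tau_t$ at the mixture returned in that round.

The final max-min value is $0$, since $J_0=0$ and $C_{T+1}\ne\emptyset$. The output of the reduction has $J_{T+1}<0$, so it is not a max-min policy. ∎
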